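\documentclass[reqno,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\V}{\mathbb V}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\Hs}{\mathsf H}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\Da}{\mathbb D^\alpha_{a^+}}
\newcommand{\tr}{\operatorname{tr}}

\keywords{No-regret control, low-regret control, Caputo derivative, Sturm--Liouville equation, star graph, turnpike property}

\begin{document}
\title[The long-horizon price of no-regret and low-regret controls]{The long-horizon price of no-regret and low-regret controls of space-time fractional Sturm--Liouville equations in a star graph}
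\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, for a large horizon $T$, the boundary control problem of Mophou, Moutamal and Warma for a space-time fractional parabolic equation in a star graph with a missing initial datum $y^0$. The Caputo order is $\gamma\in(0,1)$, the space order is $\alpha\in(1/2,1]$, the source and the target do not depend on time, and the steady optimal control is nonzero. Although the influence of each initial datum dies out, we prove that for $\gamma<1/2$ no control with regret $O(T+\|y^0\|^2)$ achieves asymptotically more than a fraction $\eta(\gamma)$ of the optimal gain. This explicit constant depends on $\gamma$ alone. It is at most $\gamma^2/(1-\gamma)^2$, with equality for $1/4\le\gamma<1/2$. The bound is attained by the low-regret control for every fixed relaxation parameter, and by the no-regret control when $2\alpha+\gamma>2$. These controls have the mean-square turnpike property if and only if $\gamma\ge1/2$. Their guaranteed gain falls short of the optimal one by an amount of exact order $T$, $T/\log T$ or $T^{2-2\gamma}$, according as $\gamma$ is below, equal to or above $1/2$.
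\end{abstract}

\maketitle

\section{Introduction and problem setting}

This paper asks how much of the cost
\begin{equation}\label{cost}
J_T(v,y^0):=\sum_{i=1}^N\int_0^T\!\!\int_a^{b_i}|y^i(v,y^0)-y_d^i|^2\,dx\,dt+\zeta\sum_{i=2}^N\int_0^T|v^i|^2\,dt
\end{equation}
can be saved over a long horizon by a control $v\in L^2(0,T;\R^{N-1})$ chosen without knowledge of $y^0\in\LL:=\prod_{i=1}^NL^2(a,b_i)$. The state $y(v,y^0)$ solves, for $0<t<T$, the following system in a star graph with $N$ edges:
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
\mathcal D_t^\gamma y^i+\mathcal D^\alpha_{b_i^-}(\beta^i\Da y^i)+q^iy^i=f^i\ \text{ in }(a,b_i),& i=1,\dots,N,\\[1mm]
I^{1-\alpha}_{a^+}y^i(t,a^+)=I^{1-\alpha}_{a^+}y^j(t,a^+),& i,j=1,\dots,N,\\[1mm]
\sum_{i=1}^N(\beta^i\Da y^i)(t,a^+)=0,\qquad I^{1-\alpha}_{a^+}y^1(t,b_1^-)=0,&\\[1mm]
I^{1-\alpha}_{a^+}y^i(t,b_i^-)=v^i(t),& i=2,\dots,m,\\[1mm]
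(\beta^i\Da y^i)(t,b_i^-)=v^i(t),& i=m+1,\dots,N,\\[1mm]
y(0,\cdot)=y^0.&
\end{array}\right.
\end{equation}
Here $\mathcal D$ stands for Caputo derivatives, and $\mathbb D$, $I$ for Riemann--Liouville derivatives and integrals. The \emph{gain} of $v$ is
\[
\GG_T(v,y^0):=J_T(0,y^0)-J_T(v,y^0),
\]
and its opposite is the \emph{regret}. Following Lions \cite{Lions}, for $\tau\ge0$ we let $u_T^\tau$ minimize
\begin{equation}\label{regret}
J_T^\tau(v):=\sup_{y^0\in\LL}\Big(-\GG_T(v,y^0)-\tau\|y^0\|_{\LL}^2\Big).
\end{equation}
It is the \emph{low-regret control} if $\tau>0$ and the \emph{no-regret control} if $\tau=0$. The gain guaranteed by $u^\tau_T$, up to the tolerance $\tau\|y^0\|^2_{\LL}$, is $-J_T^\tau(u_T^\tau)$. We call
\[
P_T(\tau):=\max_v\GG_T(v,0)+J_T^\tau(u_T^\tau)\ \ge0
\]
the \emph{price} of the missing datum. Let $\bar u$ be the optimal control of the steady problem, and $\Delta$ its gain; both are made explicit in \eqref{steady}. The following is in force throughout.

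\begin{assumption}\label{ass}
We have $N\ge2$, $1\le m\le N$, $\zeta>0$, $0<\gamma<1$ and $1/2<\alpha\le1$. The coefficients $\beta^i\in C[a,b_i]$ and $q^i\in L^\infty(a,b_i)$ are bounded below by positive constants. The data $f,y_d\in\LL$ are independent of time, and $\bar u\ne0$.
\end{assumption}

The range $\alpha>1/2$ is the one in which a square integrable state can have a nonzero junction value $I^{1-\alpha}_{a^+}y^i(a^+)$.

Problem \eqref{cost}--\eqref{regret} was introduced by Mophou, Moutamal and Warma \cite{MMW}. For fixed $T$, they establish existence and uniqueness of the low-regret control, its convergence as $\tau\downarrow0$, and optimality systems. An abstract theory is due to Nakoulima, Omrane and Velin \cite{NOV}. Other nonlocal models are treated by Mophou \cite{Mophou} and by Biccari et al.\ \cite{BHLO}. Recently, Abdelli and Castro \cite{AC} obtained strong convergence and a multiplier in the energy space for a wave equation, the latter under an observability inequality. These works keep the horizon fixed. To our knowledge, the fraction of the optimal gain that such controls retain has not been determined.

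For known initial data, long horizons are the subject of turnpike theory; see \cite{PZ,TZ}, and \cite{WZ} for space-fractional parabolic equations. We say that controls $u_T$ have the \emph{turnpike property} if $T^{-1}\int_0^T|u_T-\bar u|^2dt\to0$. The effect of $y^0$ on the state tends to zero like $t^{-\gamma}$ (see \cite{SY}, and \cite{CC} for its long-time profile). Accordingly, for each known $y^0$ the optimal control has the turnpike property and gains $\Delta T+o(T)$ (Proposition \ref{known}). One might therefore expect ignorance of $y^0$ to cost nothing at leading order.

We show that this fails exactly when $\gamma<1/2$. In that range, every family of controls with regret $O(T+\|y^0\|^2_{\LL})$ gains at most $\eta(\gamma)\Delta T+o(T)$, for each $y^0$ (Theorem \ref{lower}). The constant is explicit and satisfies
\[
\eta(\gamma)=\Big(\frac{\gamma}{1-\gamma}\Big)^2\ \text{ for }\ \frac14\le\gamma<\frac12,\qquad
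0<\eta(\gamma)\le\Big(\frac{\gamma}{1-\gamma}\Big)^2\ \text{ for }\ 0<\gamma<\frac14 .
\]
It does not depend on the graph, the coefficients, the data, $\alpha$ or $\zeta$. No refinement of the controls of \cite{MMW} that keeps their regret bound can beat it.

The bound is sharp. For each fixed $\tau>0$ (Theorem \ref{low}), and for $\tau=0$ when $2\alpha+\gamma>2$ (Theorem \ref{no}), the rescaled control $u_T^\tau(Ts)$ converges in $L^2$ to a universal function of $s\in(0,1)$ times $\bar u$, and
\begin{equation}\label{price}
\left\{\begin{array}{ll}
P_T(\tau)\sim(1-\eta(\gamma))\,\Delta\,T&\text{if }\gamma<1/2,\\[1mm]
P_T(\tau)\sim4\Delta\,T/\log T&\text{if }\gamma=1/2,\\[1mm]
P_T(\tau)\asymp T^{2-2\gamma}&\text{if }\gamma>1/2.
\end{array}\right.
\end{equation}
For example, if $\gamma=1/3$ the limit is $(1-\frac12s^{-1/3})\bar u$. The control then pushes against $\bar u$ during the first eighth of the horizon, and three quarters of the gain are lost. We also determine what is recovered when $\tau=T^\theta$ with $\theta>0$, apart from finitely many exponents $\theta$ (Theorem \ref{growing}).

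The reason is that the memory of $y^0$ consists of terms of sizes $t^{-\gamma},t^{-2\gamma},\dots$, which a finite number of boundary controls sees as independent. Each term that is not square integrable at infinity, except a borderline term $t^{-1/2}$, imposes one linear constraint on the rescaled control. The case $\tau=0$ also needs a M\"untz-type estimate. Its model is the classical theory of incomplete exponential systems \cite{Schwartz} and its version for Mittag-Leffler functions on a half-line \cite{AK}, where the exponent $1/(2-\gamma)$ already appears. Our kernels are quadratic in Mittag-Leffler functions and depend on $T$, so we prove the estimate directly.

Section \ref{s2} defines the limit profiles and expands the basic kernel. Section \ref{s3} represents the state and gives a dual formula for the price. The lower bound is proved in Section \ref{s4}. Sections \ref{s5} and \ref{s6} treat the low-regret and the no-regret control, and Section \ref{s7} collects final remarks.

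\section{Preliminaries}\label{s2}

Constants $C$ do not depend on $T$, which is taken large. We use the notation
\[
I^\alpha_{a^+}z(x)=\frac1{\Gamma(\alpha)}\int_a^x(x-x')^{\alpha-1}z(x')\,dx',\qquad
\Da=\frac d{dx}I^{1-\alpha}_{a^+},\qquad
\mathcal D^\alpha_{b^-}=-I^{1-\alpha}_{b^-}\frac d{dx},
\]
where $I^\alpha_{b^-}$ is the adjoint of $I^\alpha_{a^+}$ on $L^2(a,b)$, and $\mathcal D^\gamma_t=I^{1-\gamma}_{0^+}\frac d{dt}$.

For $\lambda>0$ let $e_\lambda(t)=E_{\gamma,1}(-\lambda t^\gamma)$ and $\rho_\lambda=-e_\lambda'$. We recall from \cite{GKMR} that
\begin{equation}\label{ML}
e_\lambda(t)=\int_0^\infty e^{-rt}\kappa\Big(\frac{r^\gamma}\lambda\Big)\frac{dr}r,\qquad
\kappa(x):=\frac{\sin\pi\gamma}{\pi}\,\frac{x}{(1+e^{i\pi\gamma}x)(1+e^{-i\pi\gamma}x)}.
\end{equation}
The function $e_\lambda(t)$ decreases in $t$ and in $\lambda$, and $e_\lambda(t)\le C(1+\lambda t^\gamma)^{-1}$. Moreover, $\rho_\lambda$ is a probability density on $(0,\infty)$ with Laplace transform $\lambda/(\lambda+r^\gamma)$.

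\begin{definition}\label{defchi}
For integers $j\ge1$ with $j\gamma<1$, and $0<s<1$, put $A_j:=\frac{\Gamma(j\gamma)}\pi\sum_{l=1}^j\sin(l\pi\gamma)>0$ and
\[
\chi_j(s):=A_js^{-j\gamma}+\sum_{i=1}^{j-1}\frac{i\gamma}{\Gamma(1-i\gamma)\Gamma(1-(j-i)\gamma)}\int_1^\infty\frac{\sigma^{-(j-i)\gamma}}{(\sigma-s)^{1+i\gamma}}\,d\sigma .
\]
Let $n_\gamma$ be the number of integers $j\ge1$ with $j\gamma<1/2$. For $0\le n\le n_\gamma$, let $\Pi_n$ be the orthogonal projection of $L^2(0,1)$ onto the span of $\chi_1,\dots,\chi_n$, with $\Pi_0=0$. We set
\[
U_n:=1-\Pi_n1,\qquad \eta_n:=\int_0^1U_n^2\,ds=\int_0^1U_n\,ds,\qquad \eta(\gamma):=\eta_{n_\gamma}.
\]
\end{definition}

\begin{remark}\label{remchi}
Each $\chi_j$ is real analytic, and
\begin{equation}\label{chib}
0\le\chi_j(s)-A_js^{-j\gamma}\le C(1-s)^{-(j-1)\gamma}.
\end{equation}
Hence $\chi_j\in L^2(0,1)$ exactly when $j\gamma<1/2$. By analyticity and the behavior at $s=0$, the functions $1,\chi_1,\chi_2,\dots$ are linearly independent on every subinterval. In particular, $1=\eta_0\ge\eta_1\ge\dots\ge\eta_{n_\gamma}>0$. Since $\chi_1=s^{-\gamma}/\Gamma(1-\gamma)$, for $\gamma<1/2$ we have
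\[
U_1(s)=1-\frac{1-2\gamma}{1-\gamma}\,s^{-\gamma},\qquad \eta_1=\Big(\frac\gamma{1-\gamma}\Big)^2<1 .
\]
This gives the values of $\eta(\gamma)$ stated in the introduction. For $\gamma\ge1/2$ we have $n_\gamma=0$ and $\eta(\gamma)=1$.
\end{remark}

The interaction between a control and an initial datum will be described by
\[
\psi_{\lambda,T}(t):=\int_t^T\rho_\lambda(t'-t)e_\lambda(t')\,dt'\in[0,1].
\]

\begin{lemma}\label{expansion}
Let $n\ge0$ be an integer with $n\gamma<1$, and let $n<\nu\le n+1$. There is $C$ such that for all $\lambda>0$ and $0<t<T$,
\[
\Big|\psi_{\lambda,T}(t)-\sum_{j=1}^n(-1)^{j-1}(\lambda T^\gamma)^{-j}\chi_j(t/T)\Big|\le C\lambda^{-\nu}\big(t^{-\nu\gamma}+(T-t)^{-\nu\gamma}\big).
\]
\end{lemma}

\begin{proof}
Write $\int_t^T=\int_t^\infty-\int_T^\infty$ and put $\kappa_1(x)=\kappa(x)/(1+x)$. By \eqref{ML} and Tonelli's theorem, with $x=r^\gamma/\lambda$ and $x'=r'^\gamma/\lambda$,
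\begin{equation}\label{psi}
\psi_{\lambda,T}(t)=\int_0^\infty e^{-rt}\kappa_1(x)\frac{dr}r-\int_0^\infty\!\!\int_0^\infty\frac{e^{-rT-r'(T-t)}}{r+r'}\kappa(x)\kappa(x')\frac{dr}r\,dr'.
\end{equation}
Near zero,
\[
\kappa(x)=\sum_{l\ge1}(-1)^{l-1}\frac{\sin l\pi\gamma}\pi x^l,\qquad
\kappa_1(x)=\sum_{j\ge1}(-1)^{j-1}\Big(\sum_{l=1}^j\frac{\sin l\pi\gamma}{\pi}\Big)x^j .
\]
In the first integral of \eqref{psi}, the monomial $x^j$ contributes $\Gamma(j\gamma)\lambda^{-j}t^{-j\gamma}$. In the second, $x^lx'^i$ contributes
\[
\lambda^{-l-i}\,\Gamma(l\gamma)\Gamma(1+i\gamma)\int_T^\infty t'^{-l\gamma}(t'-t)^{-1-i\gamma}dt'.
\]
By the reflection formula for $\Gamma$, the terms of total degree $j$ add up to $(-1)^{j-1}(\lambda T^\gamma)^{-j}\chi_j(t/T)$.

Let $\mathsf r_1(x)$ and $\mathsf r_2(x,x')$ be what remains of $\kappa_1(x)$ and $\kappa(x)\kappa(x')$ after removing their Taylor polynomials of total degree $n$. Then
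\begin{equation}\label{rem}
|\mathsf r_1(x)|\le Cx^\nu,\qquad|\mathsf r_2(x,x')|\le Cxx'(x+x')^{\nu-2}\qquad(x,x'>0).
\end{equation}
For small arguments this is Taylor's formula, since $\kappa(x)/x$ is smooth on $[0,\infty)$. For large arguments it follows from $\nu>n$ and $\kappa(x)\le Cx(1+x)^{-2}$. The first remainder therefore contributes at most $C\lambda^{-\nu}t^{-\nu\gamma}$ to \eqref{psi}. The second contributes at most
\begin{equation}\label{double}
C\lambda^{-\nu}\int_0^\infty\!\!\int_0^\infty e^{-(r+r')(T-t)}r^{\gamma-1}r'^\gamma(r+r')^{(\nu-2)\gamma-1}dr\,dr'=C'\lambda^{-\nu}(T-t)^{-\nu\gamma}.\qedhere
\end{equation}
\end{proof}

\section{The state equation in a star graph}\label{s3}

We write $(\cdot,\cdot)$ for the scalar product of $\LL$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,T)$, with scalar, vector or $\LL$ values. For a function $v$ on $(0,T)$ we put $\widehat v(s)=v(Ts)$.

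\subsection{Representation of the state}
Let $\mathbb H$ be the space of functions $y\in\LL$ of the form
\[
y^i=\frac{c_0}{\Gamma(\alpha)}(x-a)^{\alpha-1}+I^\alpha_{a^+}z^i,\qquad c_0\in\R,\ z\in\LL .
\]
For such $y$ we have $\Da y^i=z^i$ and $\tr_iy:=I^{1-\alpha}_{a^+}y^i(b_i)=c_0+\int_a^{b_i}z^i\,dx$. Let $\V_0\subset\V\subset\mathbb H$ be defined by $\tr_iy=0$ for all $i$, and for $i\le m$, respectively.

The space $\V_0$ is dense in $\LL$. Indeed, if $\xi\perp\V_0$, testing with $c_0=0$ and $\int z^i=0$ shows that each $I^\alpha_{b_i^-}\xi^i$ is constant. Since $\alpha>1/2$, this function tends to $0$ at $b_i$. So it vanishes, and $\xi=0$.

As in \cite[Section 4]{MMW}, the closed coercive form
\[
\mathbb F(y,\varphi)=\sum_{i=1}^N\int_a^{b_i}\big(\beta^i\,\Da y^i\,\Da\varphi^i+q^iy^i\varphi^i\big)dx,
\]
restricted to $\V$, defines a self-adjoint operator $\A$ with compact resolvent. Let $0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\varphi_k$.

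For $c=(c^2,\dots,c^N)\in\R^{N-1}$, the Lax--Milgram lemma gives a unique $Gc\in\mathbb H$ such that
\begin{equation}\label{lift}
\tr_1Gc=0,\quad\tr_iGc=c^i\ \ (2\le i\le m),\quad\mathbb F(Gc,\varphi)=\sum_{i>m}c^i\tr_i\varphi\ \ (\varphi\in\V).
\end{equation}
We regard $G$ as an operator from $\R^{N-1}$ to $\LL$. The steady state produced by $c$ is $\A^{-1}f+Gc$. With $\bar g=y_d-\A^{-1}f$, the steady cost is $\|Gc-\bar g\|^2_{\LL}+\zeta|c|^2$. Its minimizer and the corresponding gain are
\begin{equation}\label{steady}
\bar u=\Hs^{-1}G^*\bar g,\qquad\Delta=\Hs\bar u\cdot\bar u>0,\qquad\text{where }\Hs:=G^*G+\zeta .
\end{equation}

\begin{lemma}\label{spatial}
The following assertions hold.
\begin{enumerate}
\item There is $C$ such that $\lambda_k\ge k^{2\alpha}/C$ for all $k$.
\item Put $c_j(\xi):=(-1)^{j-1}G^*\A^{-j}\xi$. For every $n\ge1$, the map $\xi\mapsto(c_1(\xi),\dots,c_n(\xi))$ sends $\LL$ onto $(\R^{N-1})^n$.
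\end{enumerate}
\end{lemma}

\begin{proof}
(1) On the subspace $c_0=0$ of $\V$, which has codimension one, $y^i=I^\alpha_{a^+}z^i$ and $\mathbb F(y,y)\ge\|z\|^2_{\LL}/C$. The $k$-th singular value of $I^\alpha_{a^+}$ on a bounded interval is $O(k^{-\alpha})$ \cite{Dostanic}. The min-max principle gives the claim.

(2) We first check that $Gc\in D(\A)$ forces $c=0$. As $Gc\in\V$, we have $c^i=0$ for $i\le m$. By \eqref{lift}, $\A Gc$ is orthogonal to the dense space $\V_0$, so it vanishes. Then \eqref{lift} gives $c^i=0$ for $i>m$ as well.

It suffices to show that the adjoint of our map is injective. Suppose that $\sum_{j=1}^n\A^{-j}Gd_j=0$, and that $j_0$ is the least index with $d_{j_0}\ne0$. Applying $\A^{j_0}$ gives $Gd_{j_0}\in D(\A)$, a contradiction.
\end{proof}

For $\varphi\in D(\A)$, integration by parts gives
\[
(Gc,\A\varphi)=-\sum_{i=2}^mc^i(\beta^i\Da\varphi^i)(b_i)+\sum_{i>m}c^i\tr_i\varphi .
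\]
This is the boundary term in the definition of very-weak solutions in \cite[Section 4.2]{MMW}. Thus the coefficients $y_k=(y,\varphi_k)$ of the very-weak solution of \eqref{state} solve
\[
\mathcal D^\gamma_ty_k+\lambda_ky_k=(f,\varphi_k)+\lambda_k(Gv,\varphi_k),\qquad y_k(0)=(y^0,\varphi_k).
\]
Define $(S\xi)(t)=\sum_ke_{\lambda_k}(t)(\xi,\varphi_k)\varphi_k$. Let $R$ be the operator on $L^2(0,T;\LL)$ that convolves the $k$-th coefficient with $\rho_{\lambda_k}$, and put $L=RG$. Then
\begin{equation}\label{repr}
y(v,y^0)=\A^{-1}f+S(y^0-\A^{-1}f)+Lv .
\end{equation}
We have $\|R\|\le1$ and
\begin{equation}\label{mu}
\|S\|^2\le\mu_T:=\int_0^Te_{\lambda_1}^2dt\le C\begin{cases}T^{1-2\gamma},&\gamma<1/2,\\ \log T,&\gamma=1/2,\\ 1,&\gamma>1/2.\end{cases}
\end{equation}

Set $K=S^*L$, $\HH=L^*L+\zeta$ and $\|v\|_\HH^2=\langle\HH v,v\rangle$. The operators $\HH$ and $\HH^{-1}$ are bounded uniformly in $T$, and $\|K\|\le C\mu_T^{1/2}$. The optimal control for $y^0=0$ is $u^\star=u^\star_T=\HH^{-1}L^*(\bar g+S\A^{-1}f)$. Expanding \eqref{cost}, we find
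\begin{equation}\label{gain}
\GG_T(v,y^0)=\|u^\star\|_\HH^2-\|v-u^\star\|_\HH^2-2(Kv,y^0).
\end{equation}

For $\xi\in\LL$ we write
\begin{equation}\label{F}
F_\xi(t):=(K^*\xi)(t)=G^*\sum_k\psi_{\lambda_k,T}(t)(\xi,\varphi_k)\varphi_k .
\end{equation}
Then $|F_\xi(t)|\le C\|\xi\|_{\LL}$. Since $\lambda_k\ge\lambda_1$, Lemma \ref{expansion} gives, for $n\gamma<1$ and $n<\nu\le n+1$,
\begin{equation}\label{Fexp}
\Big|F_\xi(t)-\sum_{j=1}^nT^{-j\gamma}\chi_j(t/T)\,c_j(\xi)\Big|\le C\|\xi\|_{\LL}\big(t^{-\nu\gamma}+(T-t)^{-\nu\gamma}\big).
\end{equation}

\subsection{The case of a known initial datum}

\begin{lemma}\label{slow}
Let $\phi_T\in L^2(\R)$ be nonzero and supported in $[0,T]$. Assume that $\|\phi_T(\cdot+h)-\phi_T\|_{L^2(\R)}=o(\|\phi_T\|)$ as $T\to\infty$, for each $h\in\R$. Then for each $c\in\R^{N-1}$,
\[
\|\HH(\phi_Tc)-\phi_T\Hs c\|+\|\HH^{-1}(\phi_T\Hs c)-\phi_Tc\|=o(\|\phi_T\|).
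\]
This applies to $\phi_T(t)=\phi(t/T)$ for every nonzero $\phi\in L^2(0,1)$.
\end{lemma}

\begin{proof}
Normalize $\|\phi_T\|=1$. By dominated convergence,
\[
\|\rho_\lambda*\phi_T-\phi_T\|\le\int_0^\infty\rho_\lambda(h)\|\phi_T(\cdot-h)-\phi_T\|_{L^2(\R)}dh\to0,
\]
and the same holds for the adjoint convolution. Summing over the modes, again by dominated convergence, we see that $R(\phi_T\xi)-\phi_T\xi$ and $R^*(\phi_T\xi)-\phi_T\xi$ tend to zero in norm for each $\xi\in\LL$. This proves the first estimate. Applying $\HH^{-1}$ gives the second. The last assertion is the continuity of translations in $L^2$.
\end{proof}

\begin{proposition}\label{known}
For each fixed $y^0$, the minimizer $u$ of $J_T(\cdot,y^0)$ satisfies $\|u-\bar u\|\le C\mu_T^{1/2}$ and $\GG_T(u,y^0)=\Delta T+o(T)$. In particular,
\begin{equation}\label{ustar}
\|u^\star-\bar u\|\le C\mu_T^{1/2},\qquad\|u^\star\|_\HH^2=\Delta T+o(T).
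\end{equation}
\end{proposition}

\begin{proof}
For a constant function $\xi$ we have $R\xi=\xi-S\xi$ and $R^*\xi=\xi-(S\xi)(T-\cdot)$. Hence
\[
\HH(u-\bar u)=L^*\big(\bar g-G\bar u+S(\A^{-1}f-y^0+G\bar u)\big)-\zeta\bar u=G^*(\bar g-G\bar u)-\zeta\bar u+O(\mu_T^{1/2})
\]
in $L^2(0,T)$. The constant term vanishes by \eqref{steady}. Finally, $\GG_T(u,y^0)=\|u\|_\HH^2$, so Lemma \ref{slow} and $\mu_T=o(T)$ give the value of the gain.
\end{proof}

\subsection{A dual formula for the price}
For $\tau\ge0$ and $\xi\in\LL$, put
\[
\Phi_\tau(\xi):=2\langle u^\star,F_\xi\rangle-\langle\HH^{-1}F_\xi,F_\xi\rangle-\tau\|\xi\|^2_{\LL}.
\]
The next lemma is standard Hilbert space duality.

\begin{lemma}\label{dual}
For each $\tau\ge0$ the minimizer $u^\tau_T$ exists and is unique. Moreover, $P_T(\tau)=\sup_\xi\Phi_\tau(\xi)$ and
\begin{equation}\label{gap}
\|u_T^\tau-u^\star+\HH^{-1}F_\xi\|_\HH^2\le P_T(\tau)-\Phi_\tau(\xi)\qquad(\xi\in\LL).
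\end{equation}
\end{lemma}

\begin{proof}
Let $\tau>0$. By \eqref{gain}, $P_T(\tau)$ is the minimum of the strictly convex coercive functional $\|v-u^\star\|^2_\HH+\tau^{-1}\|Kv\|^2_{\LL}$. With $\xi^*=Ku^\tau_T/\tau$, the Euler equation is $u_T^\tau-u^\star+\HH^{-1}F_{\xi^*}=0$. Expanding the squares gives
\[
P_T(\tau)-\Phi_\tau(\xi)=\|u_T^\tau-u^\star+\HH^{-1}F_\xi\|_\HH^2+\tau\|\xi-\xi^*\|^2_{\LL},
\]
which vanishes at $\xi=\xi^*$.

If $\tau=0$, then $J^0_T$ is finite only on $\ker K$. So $u^0_T$ is the $\HH$-orthogonal projection of $u^\star$ onto $\ker K$. The same identity holds without its last term. Its infimum over $\xi$ is zero, because $u^\star-u_T^0$ lies in the closure of the range of $\HH^{-1}K^*$.
\end{proof}

\section{A lower bound for all controls of moderate regret}\label{s4}

Since $J^\tau_T(u^\tau_T)\le J_T^\tau(0)=0$, the next theorem applies to $u_T^\tau$ for every fixed $\tau\ge0$. It allows much more, namely a regret proportional to the horizon.

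\begin{theorem}\label{lower}
Let Assumption \ref{ass} hold with $\gamma<1/2$. Let $(v_T)$ be a family of controls such that, for some $\Lambda>0$,
\begin{equation}\label{moderate}
J_T(v_T,y^0)\le J_T(0,y^0)+\Lambda\big(T+\|y^0\|^2_{\LL}\big)\qquad\text{for all }y^0\in\LL\text{ and all large }T.
\end{equation}
Then for every $y^0\in\LL$,
\[
\limsup_{T\to\infty}\frac{\GG_T(v_T,y^0)}{\max_v\GG_T(v,y^0)}\le\eta(\gamma)\le\Big(\frac\gamma{1-\gamma}\Big)^2 .
\]
\end{theorem}

We first construct the initial data that enforce the bound.

\begin{lemma}\label{test}
Let $0\le n\le n_\gamma$. There are $\xi_T\in\LL$ with $\|\xi_T\|_{\LL}\le CT^{n\gamma}$, and $\xi_T=0$ if $n=0$, such that
\[
\widehat{\HH^{-1}F_{\xi_T}}\to(\Pi_n1)\,\bar u\ \text{ in }L^2(0,1;\R^{N-1}),\qquad\Phi_0(\xi_T)=(1-\eta_n)\Delta T+o(T).
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Write $\Pi_n1=\sum_{j\le n}p_j\chi_j$. By Lemma \ref{spatial}(2), there are $\xi^1,\dots,\xi^n$ with $c_i(\xi^j)=\delta_{ij}\Hs\bar u$ for $1\le i,j\le n$. Put $\xi_T=\sum_jp_jT^{j\gamma}\xi^j$.

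Choose $\nu\in(n,n+1]$ with $\nu\gamma<1/2$. The right side of \eqref{Fexp} is then square integrable, so
\[
\big\|\widehat{F_{\xi_T}}-(\Pi_n1)\Hs\bar u\big\|_{L^2(0,1)}\le CT^{(n-\nu)\gamma}\to0 .
\]
Lemma \ref{slow} gives the first claim. Together with \eqref{ustar}, it also gives
\[
\frac{\Phi_0(\xi_T)}T\to2\Delta\int_0^1\Pi_n1\,ds-\Delta\int_0^1(\Pi_n1)^2ds=(1-\eta_n)\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Insert \eqref{gain} in \eqref{moderate} and take $y^0=Kv_T/\Lambda$. By \eqref{ustar},
\[
\|v_T-u^\star\|^2_\HH+\Lambda^{-1}\|Kv_T\|^2_{\LL}\le\|u^\star\|_\HH^2+\Lambda T\le CT .
\]
Let $\xi_T$ be given by Lemma \ref{test} with $n=n_\gamma$, and write $F=F_{\xi_T}$. Then
\[
|\langle v_T,F\rangle|=|(Kv_T,\xi_T)|\le CT^{1/2+n_\gamma\gamma}=o(T).
\]
Consequently,
\[
\|v_T-u^\star\|_\HH^2\ge2\langle u^\star-v_T,F\rangle-\langle\HH^{-1}F,F\rangle=(1-\eta(\gamma))\Delta T+o(T).
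\]
For fixed $y^0$ we have $(Kv_T,y^0)=O(T^{1/2})$. Hence \eqref{gain} gives $\GG_T(v_T,y^0)\le\eta(\gamma)\Delta T+o(T)$. By Proposition \ref{known}, the maximal gain is $\Delta T+o(T)$.
\end{proof}

\section{Long-time behavior of the low-regret control}\label{s5}

\subsection{A fixed relaxation parameter}

\begin{theorem}\label{low}
Let Assumption \ref{ass} hold and fix $\tau>0$. As $T\to\infty$, the price satisfies \eqref{price}. Moreover,
\begin{equation}\label{profile}
\widehat{u^\tau_T}\to U_{n_\gamma}\bar u\ \text{ in }L^2(0,1;\R^{N-1}),\qquad
\frac{\GG_T(u_T^\tau,y^0)}{\max_v\GG_T(v,y^0)}\to\eta(\gamma)\ \text{ for every }y^0\in\LL .
\end{equation}
In particular, $u^\tau_T$ has the turnpike property if and only if $\gamma\ge1/2$.
\end{theorem}

\begin{proof}
Let $n^*\ge0$ be the integer with $n^*\gamma\le1/2<(n^*+1)\gamma$. Thus $n^*=n_\gamma$, except when $1/(2\gamma)$ is an integer, in which case $n^*=n_\gamma+1$. Put
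\[
\NN(\xi):=\big(\|F_\xi\|^2+\tau\|\xi\|^2_{\LL}\big)^{1/2}.
\]
Since $\tau>0$, \eqref{Fexp} shows that for $1\le t\le T-1$,
\begin{equation}\label{key}
\Big|F_\xi(t)-\sum_{j=1}^{n^*}T^{-j\gamma}\chi_j(t/T)\,c_j(\xi)\Big|\le C\NN(\xi)\big(t^{-(n^*+1)\gamma}+(T-t)^{-(n^*+1)\gamma}\big).
\end{equation}
This is the only place where we use that $\tau$ is nonzero.

For the upper bounds on the price, we choose for each $T$ some $\xi$ with $\Phi_\tau(\xi)\ge\max\{0,P_T(\tau)-1\}$, and we write $F=F_\xi$ and $\NN=\NN(\xi)$. The definition of $\Phi_\tau$ gives
\begin{equation}\label{near}
\NN^2\le C\langle u^\star,F\rangle,\qquad P_T(\tau)\le1+2\langle u^\star-v,F\rangle+\|v\|_\HH^2\quad\text{for every control }v.
\end{equation}

\textbf{Step 1: the case $\gamma<1/2$.} Let $n=n_\gamma$. The data of Lemma \ref{test} satisfy $\tau\|\xi_T\|_{\LL}^2=o(T)$. Hence $P_T(\tau)\ge\Phi_\tau(\xi_T)=(1-\eta_n)\Delta T+o(T)$.

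For the converse, \eqref{near} gives $\NN\le CT^{1/2}$, so $\widehat F$ is bounded in $L^2(0,1)$. Let $F_\infty$ be a weak limit along a sequence $T\to\infty$. By \eqref{key}, on each interval $[\delta,1-\delta]$ the function $\widehat F$ is within $C_\delta T^{1/2-(n^*+1)\gamma}\to0$ of the finite-dimensional space of functions $\sum_{j\le n^*}\chi_jd_j$, $d_j\in\R^{N-1}$. So $F_\infty$ has this form on $[\delta,1-\delta]$. By Remark \ref{remchi}, the vectors $d_j$ do not depend on $\delta$.

If $n^*=n+1$, then $\chi_{n^*}\notin L^2(0,1)$, which forces $d_{n^*}=0$. In every case, the components of $F_\infty$ are orthogonal to $U_n$. Now take $\widehat v=(\Pi_n1)\bar u$ in \eqref{near}. By \eqref{ustar} and Lemma \ref{slow}, along our sequence,
\[
\limsup\frac{P_T(\tau)}T\le2\int_0^1U_n\,\bar u\cdot F_\infty\,ds+(1-\eta_n)\Delta=(1-\eta_n)\Delta .
\]
Every sequence has a subsequence to which this applies, so $P_T(\tau)\sim(1-\eta_n)\Delta T$.

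\textbf{Step 2: the case $\gamma>1/2$.} Here $n^*=0$. Using \eqref{key} on $[1,T-1]$ and the Cauchy--Schwarz inequality on the two end intervals, we get $\int_0^T|F|\,dt\le C\NN T^{1-\gamma}$. Since $\|u^\star-\bar u\|\le C$, it follows that $\langle u^\star,F\rangle\le C\NN T^{1-\gamma}$. By \eqref{near} with $v=0$, we obtain $\NN\le CT^{1-\gamma}$ and $P_T(\tau)\le CT^{2-2\gamma}$.

For the converse, fix $\xi^1$ with $c_1(\xi^1)=\Hs\bar u$. Then $\|F_{\xi^1}\|\le C$ by \eqref{mu}. Integrating \eqref{Fexp} with $n=1$ and $1<\nu<1/\gamma$, we find
\[
\langle u^\star,F_{\xi^1}\rangle=\frac{\Delta\,T^{1-\gamma}}{\Gamma(2-\gamma)}+o(T^{1-\gamma}).
\]
Hence $\Phi_\tau(\varepsilon T^{1-\gamma}\xi^1)\ge T^{2-2\gamma}/C$ for a small fixed $\varepsilon>0$.

\textbf{Step 3: the case $\gamma=1/2$.} Here $n^*=1$. Put
\[
\phi_T(t)=t^{-1/2}\mathbf 1_{(1,T-1)}(t),\qquad\delta_T=\|\phi_T\|^{-2}\int_0^T\phi_T\,dt\sim\frac{2\sqrt T}{\log T}.
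\]
We have $\|\phi_T\|^2\sim\log T$. Since $0\le\phi_T\le1$ and $\phi_T$ has total variation $2$, we also have $\|\phi_T(\cdot+h)-\phi_T\|^2_{L^2(\R)}\le2|h|$. So Lemma \ref{slow} applies, and $v:=\delta_T\phi_T\bar u$ satisfies
\[
\|v\|^2_\HH\sim\Delta\,\delta_T^2\|\phi_T\|^2\sim4\Delta\,T/\log T .
\]
Write $F=\pi^{-1/2}\phi_Tc_1(\xi)+Y$. By \eqref{key}, $\int_0^T|Y|\,dt\le C\NN\log T$ and $\int_0^T\phi_T|Y|\,dt\le C\NN$. By the choice of $\delta_T$, the components of $\bar u-v$ are orthogonal to $\phi_T$. Therefore, using \eqref{ustar},
\[
|\langle u^\star-v,F\rangle|\le|\langle u^\star-\bar u,F\rangle|+|\langle\bar u-v,Y\rangle|\le C\NN\,\frac{\sqrt T}{\log T}.
\]
The first inequality in \eqref{near} now gives $\NN\le C(\|v\|+\sqrt T/\log T)\le C(T/\log T)^{1/2}$. The second gives
\[
P_T(\tau)\le\|v\|_\HH^2+O\big(T(\log T)^{-3/2}\big).
\]

For the converse, take $\xi^1$ as in Step 2 and $\xi'=\sqrt\pi\,\delta_T\xi^1$. By \eqref{Fexp} with $n=1$ and $\nu=2$, and the bound $|F_{\xi^1}|\le C$, we can write $F_{\xi'}=\delta_T(\phi_T\Hs\bar u+Y')$ with $\|Y'\|\le C$ and $\int_0^T|Y'|\,dt\le C\log T$. By \eqref{ustar} and Lemma \ref{slow}, both $\langle u^\star,F_{\xi'}\rangle$ and $\langle\HH^{-1}F_{\xi'},F_{\xi'}\rangle$ are equivalent to $\Delta\delta_T^2\|\phi_T\|^2$. Also $\tau\|\xi'\|_{\LL}^2=O(\delta_T^2)$. Hence $\Phi_\tau(\xi')\sim4\Delta T/\log T$, and \eqref{price} is proved.

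\textbf{Step 4: the profile.} In all three cases, the data of Lemma \ref{test} with $n=n_\gamma$ satisfy $P_T(\tau)-\Phi_\tau(\xi_T)=o(T)$. By \eqref{gap} and \eqref{ustar}, $\widehat{u_T^\tau}\to\bar u-(\Pi_n1)\bar u=U_n\bar u$. Lemma \ref{slow} then gives $\|u_T^\tau-u^\star\|_\HH^2=(1-\eta_n)\Delta T+o(T)$. For fixed $y^0$ we have $|(Ku^\tau_T,y^0)|\le C(\mu_TT)^{1/2}=o(T)$. So \eqref{gain} and Proposition \ref{known} give the second limit in \eqref{profile}. Finally, $U_{n_\gamma}=1$ if and only if $\gamma\ge1/2$, by Remark \ref{remchi}.
\end{proof}

\subsection{A relaxation parameter that grows with the horizon}
Raising the tolerance removes the constraints one at a time.

\begin{theorem}\label{growing}
Let Assumption \ref{ass} hold with $\gamma<1/2$. Let $\theta>0$ satisfy $\theta\ne1-2j\gamma$ for all integers $j\ge1$, and let $n$ be the number of $j\ge1$ with $2j\gamma<1-\theta$. Then, with $\tau=T^\theta$,
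\[
\widehat{u_T^\tau}\to U_n\bar u\ \text{ in }L^2(0,1;\R^{N-1}),\qquad P_T(\tau)=(1-\eta_n)\Delta T+o(T).
\]
For such $\theta$, the turnpike property holds if and only if $\theta>1-2\gamma$.
\end{theorem}

\begin{proof}
The data of Lemma \ref{test} satisfy $\tau\|\xi_T\|^2_{\LL}=o(T)$, because either $\xi_T=0$ or $\theta+2n\gamma<1$. This gives the lower bound on the price.

For the upper bound, \eqref{near} still holds and gives $\|F\|\le CT^{1/2}$ and $\|\xi\|_{\LL}\le CT^{(1-\theta)/2}$. Apply \eqref{Fexp} with $\nu=n+1$. On $[\delta,1-\delta]$, the function $\widehat F$ is within $C_\delta T^{(1-\theta)/2-(n+1)\gamma}\to0$ of the functions $\sum_{j\le n}\chi_jd_j$. The rest of Step 1 above, and Step 4, now apply with this value of $n$.
\end{proof}

\section{Long-time behavior of the no-regret control}\label{s6}

\begin{theorem}\label{no}
Let Assumption \ref{ass} hold and suppose that $2\alpha+\gamma>2$. Then all the conclusions of Theorem \ref{low} hold for $\tau=0$.
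\end{theorem}

The condition is satisfied for every $\gamma$ when $\alpha=1$. By the proof of Theorem \ref{low}, it is enough to establish \eqref{key} with $\tau=0$. The difficulty is that the norm of $\xi$ is no longer controlled.

\begin{proposition}\label{muntz}
Suppose that $2\alpha+\gamma>2$. There are $C$ and $T_0$ such that \eqref{key} holds with $\NN(\xi)=\|F_\xi\|$, for all $T\ge T_0$, $\xi\in\LL$ and $1\le t\le T-1$.
\end{proposition}

\begin{proof}
Write $n=n^*$. Both sides of \eqref{key} are continuous in $\xi$, so we may assume that $\xi$ is a finite combination of eigenfunctions. We treat each component of $F_\xi$ separately. By \eqref{F}, a component has the form $F(t)=\ell(\psi_{\lambda,T}(t))$, where $\ell$ acts on functions of $\lambda$ by a finite sum
\[
\ell(h)=\sum_k\ell_k\,h(\lambda_k),\qquad\ell_k\in\R.
\]
The corresponding component of $c_j(\xi)$ is $c_j=(-1)^{j-1}\ell(\lambda^{-j})$. Unless stated otherwise, constants below do not depend on $\ell$.

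With the remainders $\mathsf r_1,\mathsf r_2$ from the proof of Lemma \ref{expansion}, we have
\begin{equation}\label{split}
F(t)-\sum_{j=1}^nT^{-j\gamma}\chi_j(t/T)c_j=W(t)-W_T(t),
\end{equation}
where
\[
W(t)=\int_0^\infty e^{-rt}\ell\Big(\mathsf r_1\Big(\frac{r^\gamma}\lambda\Big)\Big)\frac{dr}r,\qquad
W_T(t)=\int_0^\infty\!\!\int_0^\infty\frac{e^{-rT-r'(T-t)}}{r+r'}\,\ell\Big(\mathsf r_2\Big(\frac{r^\gamma}\lambda,\frac{r'^\gamma}\lambda\Big)\Big)\frac{dr}r\,dr'.
\]
Fix $\sigma$ with $1/2<\sigma<\min\{1,(n+1)\gamma\}$, and put $w_0=\sigma/\gamma\in(n,n+1)$. Let $\|\cdot\|_I$ denote the norm of $L^2(I,t^{2\sigma-1}dt)$, and set
\[
M:=\|W\|_{(0,\infty)}.
\]
This number is finite, by \eqref{rem} with exponents $\nu$ on either side of $w_0$. We bound $W$ and $W_T$ by $M$, and then $M$ by $\|F\|$.

\textbf{Step 1: a Mellin transform.} For $|\arg z|<\pi$ and $n<\operatorname{Re}w<n+1$, Euler's integral reads
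\begin{equation}\label{euler}
\int_0^\infty\frac{(-1)^n(zx)^{n+1}}{1+zx}\,x^{-w-1}dx=\frac{\pi z^w}{\sin\pi w}.
\end{equation}
The fraction in the integrand is the Taylor remainder of $zx/(1+zx)$ after degree $n$. By partial fractions, $\kappa_1(x)=\sum_zB_z\,zx/(1+zx)$, where $z$ runs over $1,e^{i\pi\gamma},e^{-i\pi\gamma}$. Comparing Taylor coefficients gives $\sum_zB_zz^j=\pi^{-1}\sum_{l\le j}\sin l\pi\gamma$ for $j\ge1$. Summing the sines, we obtain
\[
\sum_zB_zz^w=\frac{\cos(\pi\gamma/2)-\cos((w+\frac12)\pi\gamma)}{2\pi\sin(\pi\gamma/2)}=\frac{\sin(w\pi\gamma/2)\sin((w+1)\pi\gamma/2)}{\pi\sin(\pi\gamma/2)}.
\]
With $D(w):=\ell(\lambda^{-w})$, Fubini's theorem and \eqref{euler} then give
\[
\int_0^\infty W(t)\,t^{\gamma w-1}dt=D(w)\,\frac{\Gamma(\gamma w)\sin(w\pi\gamma/2)\sin((w+1)\pi\gamma/2)}{\gamma\sin(\pi\gamma/2)\sin(\pi w)} .
\]
Take $w=w_0+i\omega$. The two sines in the numerator do not vanish, because $0<\sigma<\sigma+\gamma<2$. By Stirling's formula and $\sigma>1/2$, the factor multiplying $D(w)$ has modulus at least $e^{-\vartheta|\omega|}/C$, where $\vartheta:=\pi-\pi\gamma/2$. Plancherel's theorem yields
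\begin{equation}\label{D}
\int_\R|D(w_0+i\omega)|^2e^{-2\vartheta|\omega|}d\omega\le CM^2 .
\end{equation}

\textbf{Step 2: a Phragm\'en--Lindel\"of estimate.} Since $2\alpha>2-\gamma$, we can fix $p$ with
\[
\frac1{2\alpha}<p<\frac1{2-\gamma}<1 .
\]
Then $\sum_k\lambda_k^{-p}<\infty$ by Lemma \ref{spatial}(1), and $p\vartheta<\pi/2$. Fix $0<\varepsilon<\pi\gamma/2$ with $p(\vartheta+\varepsilon)<\pi/2$. Consider the rational function and the entire function
\[
h(z):=\ell\Big(\frac{\lambda^{-n-1}}{1+z/\lambda}\Big),\qquad B(z):=\prod_k\Big(1+\frac z{\lambda_k}\Big).
\]
Since $\log(1+x)\le Cx^p$ for $x\ge0$, we have $|B(z)|\le e^{C|z|^p}$. Mellin inversion of \eqref{euler} gives
\[
(-1)^nz^{n+1}h(z)=\frac1{2\pi i}\int_{\operatorname{Re}w=w_0}\frac{\pi z^wD(w)}{\sin\pi w}\,dw .
\]
By \eqref{D} and the Cauchy--Schwarz inequality, $|zh(z)|\le CM|z|^{w_0-n}$ for $|\arg z|\le\pi\gamma/2-\varepsilon$. In that sector, the entire function $E(z):=zB(z)h(z)$ therefore satisfies
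\begin{equation}\label{E}
|E(z)|\le CMe^{C|z|^p}.
\end{equation}
Since $zh(z)$ is bounded at infinity, we also have $|E(z)|\le C_\ell\,e^{C|z|^p}$ in the whole plane, where only $C_\ell$ depends on $\ell$.

The complementary sector is $|\arg(-z)|\le\vartheta+\varepsilon$, and there $\operatorname{Re}(-z)^p\ge|z|^p\cos(p(\vartheta+\varepsilon))$. For a large constant $C_1$, the function $E(z)e^{-C_1(-z)^p}$ is thus bounded in this sector, and bounded by $CM$ on its sides. By the Phragm\'en--Lindel\"of principle, it is bounded by $CM$ throughout. So \eqref{E} holds in the whole plane, with larger constants. By the maximum principle in the unit disc, it also holds for $E(z)/z$.

Let $\Sigma=\{0\}\cup\{|\arg z|\le\pi\gamma\}$ and $\delta_0=\frac12\operatorname{dist}(-\lambda_1,\Sigma)>0$. If $\operatorname{dist}(z,\Sigma)\le\delta_0$, then $|1+z/\lambda_k|\ge\delta_0/\lambda_1$ for all $k$. Hence $|1+z/\lambda_k|^{-1}\le1+C|z|/\lambda_k$, and $|B(z)|^{-1}\le e^{C|z|^p}$. We conclude that
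\begin{equation}\label{h}
|h(z)|\le CMe^{C|z|^p}\qquad\text{whenever }\operatorname{dist}(z,\Sigma)\le\delta_0 .
\end{equation}

\textbf{Step 3: bounds for $W$ and $W_T$.} Let $(d_1,d_2)$ be $(1,3)$ or $(2,4)$. Let $z_1,\dots,z_{d_2}\in\Sigma$ have modulus at most $\varrho>0$, and put $Q(u)=u^{d_1}\prod_{l=1}^{d_2}(1+z_lu)^{-1}$. Let $\mathcal C$ be the positively oriented boundary of the union of the discs with centers $z_l$ and radius $\min\{\varrho,\delta_0\}$. For $0<u\le1/\lambda_1$, the only pole of the following integrand outside these discs is $z=-1/u$. Its residue gives
\[
Q(u)=\frac{(-1)^{d_1-1}}{2\pi i}\oint_{\mathcal C}\frac{z^{d_2-d_1}}{\prod_l(z-z_l)}\,\frac u{1+zu}\,dz .
\]
Let $\widetilde Q$ be the Taylor remainder of $Q$ after degree $n$. That of $u/(1+zu)$ is $(-z)^nu^{n+1}/(1+zu)$. Therefore, by \eqref{h},
\[
\big|\ell(\widetilde Q(1/\lambda))\big|=\frac1{2\pi}\Big|\oint_{\mathcal C}\frac{z^{d_2-d_1+n}\,h(z)}{\prod_l(z-z_l)}\,dz\Big|\le CM\varrho^{\,n+1-d_1}e^{C\varrho^p}.
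\]
Here we used that $|z|\le2\varrho$ and $|z-z_l|\ge\min\{\varrho,\delta_0\}$ on $\mathcal C$, and that $\mathcal C$ has length at most $8\pi\min\{\varrho,\delta_0\}$.

By \eqref{ML}, $\kappa_1(r^\gamma u)$ is a constant times $r^\gamma Q(u)$ with $(d_1,d_2)=(1,3)$ and $\varrho=r^\gamma$. Likewise, $\kappa(r^\gamma u)\kappa(r'^\gamma u)$ is a constant times $r^\gamma r'^\gamma Q(u)$ with $(d_1,d_2)=(2,4)$ and $\varrho=(r+r')^\gamma$. Since $\gamma p<1$, we obtain
\[
|\ell(\mathsf r_1)|\le CMr^{(n+1)\gamma}e^{r/2},\qquad|\ell(\mathsf r_2)|\le CMr^\gamma r'^\gamma(r+r')^{(n-1)\gamma}e^{(r+r')/2}.
\]
Integrating as in \eqref{double}, we get
\begin{equation}\label{W}
|W(t)|\le CMt^{-(n+1)\gamma}\ \ (t\ge1),\qquad|W_T(t)|\le CM(T-t)^{-(n+1)\gamma}\ \ (0<t\le T-1).
\end{equation}

\textbf{Step 4: absorption.} Let $t_0\ge1$ and $T\ge4t_0$. Put $Z(t)=\sum_{j\le n}A_jc_jt^{-j\gamma}$ and $|c|=\sum_{j\le n}|c_j|$. By \eqref{split}, \eqref{chib} and \eqref{W}, on $(0,2t_0)$ we have
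\[
Z+W=F+Y,\qquad|Y|\le C(M+|c|)T^{-\gamma}.
\]
The powers $t^{-j\gamma}$, $j\le n$, are linearly independent, and they have finite weighted norm near zero because $n\gamma<\sigma$. By scaling, $\|Z\|_{(0,t_0)}\le C\|Z\|_{(t_0,2t_0)}$ with $C$ independent of $t_0$. Moreover,
\begin{align*}
\|Z\|_{(t_0,2t_0)}&\le\|F+Y\|_{(0,2t_0)}+\|W\|_{(t_0,\infty)},\\
M&\le\|F+Y\|_{(0,2t_0)}+\|Z\|_{(0,t_0)}+\|W\|_{(t_0,\infty)}.
\end{align*}
Combining these inequalities with \eqref{W} gives
\[
M+\|Z\|_{(t_0,2t_0)}\le C\|F+Y\|_{(0,2t_0)}+CM\,t_0^{\sigma-(n+1)\gamma}.
\]
Fix $t_0$ so large that the last term is at most $M/2$; from now on constants may depend on $t_0$. Since each $A_j$ is positive, $|c|\le C\|Z\|_{(t_0,2t_0)}$. Since $\sigma>1/2$, $\|F\|_{(0,2t_0)}\le C\|F\|$. Hence
\[
M+|c|\le C\|F\|+C(M+|c|)T^{-\gamma}.
\]
For $T$ larger than some $T_0$ independent of $\ell$, we conclude that $M\le C\|F\|$. Together with \eqref{split} and \eqref{W}, this proves the proposition, and with it Theorem \ref{no}.
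\end{proof}

\section{Concluding remarks}\label{s7}

For $\gamma<1/2$, protection against an unknown initial datum costs a fixed fraction of the achievable gain, however long the horizon. The low-regret controls of \cite{MMW} pay exactly the unavoidable fraction. Sections \ref{s4} and \ref{s5} use the graph only through three facts: $\A$ is self-adjoint and positive definite with compact resolvent, there are finitely many controls, and $Gc\in D(\A)$ only for $c=0$. Theorems \ref{lower}, \ref{low} and \ref{growing} therefore hold, with the same constants $\eta_n$, for every system of the form \eqref{repr} with these properties and $\bar u\ne0$.

We close with the limits of the results. When $2\alpha+\gamma\le2$, we prove only lower bounds for the price of the no-regret control: those in \eqref{price}, which follow from $P_T(0)\ge P_T(1)$, together with Theorem \ref{lower}. Theorem \ref{growing} omits the exponents $\theta=1-2j\gamma$, and we do not claim that $\eta_n<\eta_{n-1}$ for $n\ge2$. Finally, all controls here are open-loop, as in Lions' definition; the lower bound does not cover controls that use measurements of the state.

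\end{document}
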